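# THE MINIMAX COST OF PROPENSITY ERROR IN OBSERVATIONAL STUDIES WITH NETWORK INTERFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When treatments spill over a network, an error in one node's propensity score enters the exposure probability of every neighbor. Doubly robust estimators pay the product of the propensity error ε and the outcome error δ, and they fail when neither error vanishes. We determine how much of this cost is unavoidable, on every network. For the effect of having a treated neighbor, the minimax error is of order εδκ, up to a sampling term. The *propagation number* κ is the value of a semidefinite program related to the Lovász theta function. Its order ranges from $\Delta^{-1/2}$ to 1, where Δ is the largest neighborhood size. The same formula holds for every binary exposure mapping when ε is small. The optimal estimators correct each node's weight using treatments *outside* its neighborhood, with no model for either error. On networks of slowly growing degree, the spillover effect is consistently estimable under bounded unmeasured confounding, with no outcome model, if and only if κ → 0. On sparse random networks of degree $\bar d$, which may be homophilous, the minimax rate is $\min\{\delta,\ \varepsilon\delta/\sqrt{\bar d}+\sqrt{\bar d/n}\}$.

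## 1 INTRODUCTION

An observational network study computes exposure probabilities from estimated treatment propensities, so propensity errors travel along edges. Anonymous (2027) studies this propagation and proposes Propagation-Integrated Inference (PIN), a second-order correction along a fixed number of covariate-based directions. PIN's guarantees still require the product of the propensity and outcome errors to be $o(n^{-1/2})$. That paper asks for better correction directions, and it excludes the case in which both errors persist. Behind both issues is one question: *on a given network, how much propensity error reaches the best possible estimator?*

The question raises three challenges. The *Information* challenge is to learn about an error that has no relation to the covariates. The *Persistence* challenge is to correct an error that is too large for a linear approximation. The *Optimality* challenge is to show that no use of the treatments and outcomes does better.

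We address them with Neighborhood-Excluded Completion (NEC). For *Information*, NEC solves a matrix completion problem, which predicts each node's exposure-probability error from the treatments of non-neighbors. For *Persistence*, NEC turns this prediction into a correction of all orders. For *Optimality*, the dual of the completion problem yields two confounded populations with the same data distribution and opposite effects.

The main result, Theorem 4.5, identifies the unavoidable cost as $\varepsilon\delta\kappa$. The doubly robust product is therefore optimal on networks made of large cliques. It is too large by the square root of the degree on networks whose neighborhoods overlap little or whose edges are random. On sparse random networks of degree at least $\sqrt n$, bounded unmeasured confounding does not change the minimax rate at all.

## 2 Network Interference

Let $A$ be the adjacency matrix of a fixed undirected network on $n$ nodes. Let $N_i$ be the ball of a given radius around $i$, including $i$, and put $\Delta=\max_i|N_i|$. The known exposure $T_i(\mathbf d)\in\{0,1\}$ and the fixed potential outcome $Y_i(\mathbf d)$ depend on $\mathbf d\in\{0,1\}^n$ only through $(d_j)_{j\in N_i}$. The exposure need not determine the outcome (Aronow and Samii, 2017; Sävje, 2024).

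The treatments $D_j\sim\mathrm{Bernoulli}(e_j)$ are independent. We observe $D$ and $Y_i=Y_i(D)$, and write $T_i=T_i(D)$. As in Anonymous (2027), define

$$\pi_i(t;e)=\Pr(T_i=t),\qquad \mu_i(t)=\mathbb E[Y_i\mid T_i=t],\qquad \tau=\frac1n\sum_i\{\mu_i(1)-\mu_i(0)\}.$$

The analyst has plug-in propensities $p_j\in(0,1)$ and outcome predictions $\widehat m_i(t)$. We treat both as fixed, as when they are fitted on independent data. Put

$$\widehat\pi_i(t)=\pi_i(t;p),\qquad s_j^2=p_j(1-p_j),\qquad S=\operatorname{diag}(s_j),\qquad \Lambda=\max\Big\{1,\ \max_i\sum_{j\in N_i}s_j^2\Big\}.$$

Throughout, we assume overlap: $\widehat\pi_i(t)\ge\pi_*>0$ for all $i,t$. For $0<\varepsilon\le\bar\varepsilon$ and $0<\delta\le1$, let $\Theta$ contain all pairs $(e,Y(\cdot))$ such that, for all $i,j,t,\mathbf d$,

$$|\operatorname{logit}e_j-\operatorname{logit}p_j|\le\varepsilon,\qquad |\mu_i(t)-\widehat m_i(t)|\le\delta,\qquad |Y_i(\mathbf d)-\widehat m_i(T_i(\mathbf d))|\le1 .$$

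The risk of an estimator and the minimax risk are

$$\mathcal R(\widehat\tau)=\sup_\Theta\{\mathbb E(\widehat\tau-\tau)^2\}^{1/2},\qquad \mathcal R^*=\inf_{\widehat\tau}\mathcal R(\widehat\tau).$$

Within these bounds, $e_j$ may be related in any way to the potential outcomes of any node. A fixed $\varepsilon$ thus describes unmeasured confounding in the sense of Rosenbaum (2002) and Tan (2006). The choice $\widehat m=0$, $\delta=1$ describes bounded outcomes with no outcome model.

The **spillover model** is the case of radius one with $T_i=\mathbf 1\{\sum_jA_{ij}D_j>0\}$. In this model, overlap gives

$$\pi_*\le\sum_jA_{ij}p_j\le\log(1/\pi_*),\qquad\text{and hence}\qquad \Lambda\le1+\log(1/\pi_*).\tag{1}$$

Constants $c,C>0$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $\pi_*$, $\bar\varepsilon$, and the constant $L$ where it appears.

## 3 Unmodeled Propensity Error: Challenges

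Given weights $W_i(t)$, consider

$$\widehat\tau=\frac1n\sum_i\sum_{t=0}^1(2t-1)\Big[\widehat m_i(t)+W_i(t)\mathbf 1\{T_i=t\}\{Y_i-\widehat m_i(t)\}\Big].\tag{2}$$

If $W_i(t)$ uses only treatments outside $N_i$, it is independent of $(T_i,Y_i)$. In that case,

$$\mathbb E\widehat\tau-\tau=\frac1n\sum_{i,t}(2t-1)\{\mu_i(t)-\widehat m_i(t)\}\{\pi_i(t;e)\,\mathbb EW_i(t)-1\}.\tag{3}$$

The usual doubly robust estimator takes $W_i(t)=1/\widehat\pi_i(t)$. In the spillover model, raising every logit by $\varepsilon$ gives $\pi_i(0;e)/\widehat\pi_i(0)\le(1+\varepsilon\pi_*)^{-1}$. Its worst-case bias is therefore at least $c\varepsilon\delta$ on every network.

Existing observational methods rely on at least one accurate nuisance model (Forastiere et al., 2021; Ogburn et al., 2024; Emmenegger et al., 2025; Anonymous, 2027). For independent data, the product of errors cannot be improved without further structure (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024), and our class $\Theta$ adapts their formulation. Higher-order influence functions improve on the product by using smoothness (Robins et al., 2008). Minimax theory on a fixed network has been developed for experiments, where the assignment law is known (Kandiros et al., 2026; Karwa and Airoldi, 2026).

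Unmeasured network confounding is a known obstacle to identification (Shalizi and Thomas, 2011). Responses include estimating latent positions (McFowland and Shalizi, 2023), negative controls (Egami and Tchetgen Tchetgen, 2024), and sensitivity analysis (Ortyashov and Ghassami, 2025). To our knowledge, no earlier result determines the cost of propensity error on a given network, or says which networks permit consistency when both errors persist.

**Information.** Each unknown $e_j$ produces one binary observation, and the errors need not be smooth in any covariate. Moreover, (3) requires the weight of node $i$ to avoid the very treatments that determine $\pi_i(t;e)$.

**Persistence.** A linear correction leaves a bias of order $\delta\varepsilon^2$, which does not vanish when $\varepsilon$ and $\delta$ are fixed.

**Optimality.** Overlapping neighborhoods make outcomes dependent, and this dependence might reveal the confounder. A lower bound must hide the confounder from the entire joint distribution.

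## 4 Neighborhood-Excluded Completion

### 4.1 Step 1: Complete the Propagation Matrix

Define the *propagation matrix* by $G_{ij}=\operatorname{Cov}_p(T_i,D_j)$, computed under the plug-in propensities. If $e_j=p_j+s_j^2x_j$, the first-order error in $\widehat\pi_i(1)$ is $(Gx)_i$. In the spillover model, $G_{ij}=\widehat\pi_i(0)A_{ij}p_j$.

The *propagation number* is

$$\kappa=\max\Big\{\frac1n\sum_{i,j}G_{ij}\langle u_i,v_j\rangle:\ \|u_i\|,\|v_j\|\le1,\quad \langle u_i,v_j\rangle=0\ \text{ for } j\notin N_i\Big\},\tag{4}$$

where the vectors lie in any real Hilbert space. Adding a private coordinate to each vector makes all norms equal to one. Thus (4) is a semidefinite program in a $2n\times2n$ Gram matrix. Its constraints are a bipartite form of the orthogonal representations of Lovász (1979).

Call a matrix $M$ *admissible* if $M_{ij}=0$ whenever $j\in N_i$. Then $(Mx)_i$ predicts $(Gx)_i$ from outside $N_i$. We measure the error and the noise of this prediction by

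$$\beta(M)=\frac1n\max_{\|x\|_\infty\le1}\|(G-M)x\|_1,\qquad \nu(M)=\max_i\sum_j\frac{M_{ij}^2}{s_j^2},\qquad \rho(M)=\|MS^{-1}\|_{\rm op}^2 .$$

Note that $\nu(M)\le\rho(M)$.

**Proposition 4.1.** *Every admissible $M$ has $\beta(M)\ge\kappa/2$. The dual of (4) yields an admissible $M^*$ with*

$$\beta(M^*)\le3\kappa,\qquad \rho(M^*)\le4\Delta\Lambda,\qquad \|M^*x\|_2^2\le4n\Lambda\|x\|_\infty^2\ \text{ for all }x.$$

The proof is in Appendix A. The prediction can be wrong at any single node, but (3) only requires it to be accurate on average.

### 4.2 Step 2: The Second-Order Estimator

Let $\widehat\tau^{(2)}$ be (2) with

$$W_i(t)=\frac1{\widehat\pi_i(t)}-\frac{2t-1}{\widehat\pi_i(t)^2}\sum_jM^*_{ij}\frac{D_j-p_j}{s_j^2}.\tag{5}$$

**Proposition 4.2.** *If $\varepsilon^2\Lambda\le1$, or in the spillover model,*

$$\mathcal R(\widehat\tau^{(2)})\le C\big(\varepsilon\delta\kappa+\varepsilon^2\delta\Lambda+\Lambda\sqrt{\Delta/n}\big).$$

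The proof is in Appendix B. Like the corrections of Robins et al. (2008) and PIN, (5) pairs treatment residuals with outcome residuals. The difference is that the kernel $M^*$ is optimized over the network and needs no covariate basis. Excluding a node's own assignments is also used in experiments to keep outcome adjustment unbiased (Sullivan et al., 2026).

### 4.3 Step 3: The All-Order Estimator

Consider the spillover model. Put $\lambda_i(e)=-\sum_jA_{ij}\log(1-e_j)$. Then $1/\pi_i(t;e)=F_t(\lambda_i(e))$, where $F_0(\lambda)=\exp(\lambda)$ and $F_1(\lambda)=1/\{1-\exp(-\lambda)\}$.

Define $e_j^\pm$ by $\operatorname{logit}e_j^\pm=\operatorname{logit}p_j\pm\varepsilon$. For an admissible $M$, put

$$\bar e_j=\frac{e_j^++e_j^-}2,\qquad h_j=\frac{e_j^+-e_j^-}2,\qquad \zeta_j=\frac{D_j-\bar e_j}{h_j},$$

$$\gamma_j=\frac12\log\frac{1-e_j^-}{1-e_j^+},\qquad \bar\lambda_i=\frac{\lambda_i(e^+)+\lambda_i(e^-)}2,\qquad \widetilde M_{ij}=\frac{M_{ij}\gamma_j}{\widehat\pi_i(0)p_j}.$$

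For an integer $k\ge2$, Lemma C.1 constructs a function $\varphi_t$ supported on $[-Ck,Ck]$ whose Fourier integral approximates $F_t$. With $\mathrm i=\sqrt{-1}$, let $\widehat\tau_{M,k}$ be (2) with the real weights

$$W_i(t)=\int\varphi_t(\omega)\exp(\mathrm i\omega\bar\lambda_i)\prod_j\big\{\cos(\omega\widetilde M_{ij})+\mathrm i\,\zeta_j\sin(\omega\widetilde M_{ij})\big\}\,d\omega.\tag{6}$$

**Proposition 4.3.** *In the spillover model, for every admissible $M$ and every $k\ge2$,*

$$\mathcal R(\widehat\tau_{M,k})\le C\Big[\varepsilon\delta\beta(M)+\delta\exp(-k)+\exp\{Ck^2\nu(M)\}\sqrt{\{\Delta+\rho(M)\}/n}\Big].$$

The proof is in Appendix C.

### 4.4 Step 4: Optimality and the Minimax Risk

**Proposition 4.4.**

*(a) For every network and exposure mapping, $\mathcal R^*\ge c\,\delta\kappa\min\{\varepsilon,1/\Lambda,\kappa/\Lambda\}$.*

*(b) In the spillover model, $\mathcal R^*\ge c\,\varepsilon\delta\kappa$.*

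*(c) In the spillover model with $p_{\max}:=\max_jp_j\le\pi_*/2$, we have $\mathcal R^*\ge c\min\{\delta,(np_{\max})^{-1/2}\}$. This holds even if $e=p$ is known.*

The proof is in Appendix D. Combining the four propositions gives the main result.

**Theorem 4.5.** *The following hold for every network.*

*(i) For every binary exposure mapping, if $\varepsilon\Lambda\le\min(1,\kappa)$, then*

$$c\,\varepsilon\delta\kappa\ \le\ \mathcal R^*\ \le\ C\big(\varepsilon\delta\kappa+\Lambda\sqrt{\Delta/n}\big).$$

*(ii) In the spillover model, for every $\varepsilon\le\bar\varepsilon$,*

$$c\,\varepsilon\delta\kappa\ \le\ \mathcal R^*\ \le\ C\big\{\varepsilon\delta\kappa+\exp(C\Delta\log^2\Delta)\,n^{-1/2}\big\}.$$

*(iii) In the spillover model, if $\varepsilon\le\kappa$ and $p_{\max}\le\min(L/\Delta,\pi_*/2)$, then*

$$\mathcal R^*\asymp\min\big\{\delta,\ \varepsilon\delta\kappa+\sqrt{\Delta/n}\big\}.$$

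**Corollary 4.6.** *Fix $\varepsilon,\delta,\pi_*$, and consider spillover models with $n\to\infty$. Then $\mathcal R^*\to0$ requires $\kappa\to0$. If $\Delta=o(\log n)$, then*

$$\mathcal R^*\to0\quad\Longleftrightarrow\quad\kappa\to0 .$$

*If $\Delta\log^2\Delta=o(\log n)$, then $\mathcal R^*\asymp\varepsilon\delta\kappa$ for all large $n$.*

Both are proved in Appendix D.4. Any upper bound $b$ on $\mathcal R(\widehat\tau)$ also gives an interval $\widehat\tau\pm b/\sqrt\alpha$ whose finite-sample coverage is at least $1-\alpha$ over $\Theta$.

## 5 Results for Network Families

The proofs for this section are in Appendix E.

### 5.1 Deterministic Networks

**Proposition 5.1.**

*(a) For every exposure mapping, $n^{-1}\sum_i\|G_{i\cdot}\|_2\le\kappa\le n^{-1}\sum_i\|G_{i\cdot}\|_1$. In the spillover model, $c\Delta^{-1/2}\le\kappa\le C$.*

*(b) Suppose $|N_i\cap N_l|\le q$ for all $i\ne l$. Then $\kappa$ is at most $\sqrt{1+q}$ times the largest Euclidean norm of a row or column of $G$. In the spillover model with $p_{\max}\le L/\Delta$, this gives $\kappa\le L\sqrt{(1+q)/\Delta}$.*

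*(c) In the spillover model, every partition of the nodes into cliques $K$ gives*

$$\kappa\ge\frac{\pi_*}n\sum_K(|K|-1)\sum_{j\in K}p_j.$$

Take $p_j\asymp1/\Delta$ in the spillover model. Hypercubes and networks of girth at least five have $\kappa\asymp\Delta^{-1/2}$. If disjoint cliques of size comparable to $\Delta$ cover a fixed fraction of the nodes, then $\kappa\asymp1$. This second case includes geometric networks on evenly spread points in the plane.

The network can also amplify the error. Let $p_j=1/2$, and let $T_i$ be the majority treatment among the neighbors in a regular network of odd degree. Then $G$ is $A$ times a constant of order $\Delta^{-1/2}$. Disjoint cliques have $\kappa\asymp\sqrt\Delta$. For bounded $q$, we have $\kappa\asymp1$, the same order as without interference.

### 5.2 Random Networks

**Proposition 5.2.** *Let the edges $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, be independent, where $P$ is symmetric with zero diagonal. Suppose $P_{ij}\le\bar P\le1-1/L$ and $\max_i\sum_jP_{ij}\le\bar d$, where $\bar d\ge1$.*

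*With probability at least $1-\exp(-n)$, the following holds for every spillover model on $A$ that satisfies overlap, $\Delta\le L\bar d$, and $p_{\max}\le\min(L/\bar d,\pi_*/2)$. We have $\kappa\asymp\bar d^{-1/2}$, and for every $k\ge2$,*

$$\mathcal R^*\le C\Big\{\varepsilon\delta/\sqrt{\bar d}+\delta\exp(-k)+\exp(Ck^2\bar P)\sqrt{\bar d/n}\Big\}.\tag{7}$$

*If also $\bar P\log^2\bar d\le L$, then for every $\varepsilon\le\bar\varepsilon$,*

$$\mathcal R^*\asymp\min\Big\{\delta,\ \varepsilon\delta/\sqrt{\bar d}+\sqrt{\bar d/n}\Big\}.\tag{8}$$

The matrix $P$ needs no low rank or smoothness, and it may depend on the unmeasured confounders. Letting $k$ grow slowly in (7) gives consistency whenever $\bar d\to\infty$ and $\bar d/n\to0$, even when both errors persist. When (8) applies and $\bar d\ge\sqrt n$, the rate equals the lower bound of Proposition 4.4(c) for known propensities.

## 6 Discussion

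The cost of propensity error is governed by the propagation number, which can be computed before any outcome is seen. A small $\kappa$ protects the spillover estimate even when both nuisance models are wrong. When $\kappa$ is of constant order, no estimator improves on the doubly robust product.

The protection relies on independent treatments and on known neighborhoods outside which treatments have no effect. Our upper bounds treat the nuisance estimates as fixed, so they do not cover cross-fitting on the same network. We do not claim that the sampling terms in Theorem 4.5(i)–(ii), or the degree range in Corollary 4.6, are optimal. Persistent errors under general exposure mappings and a limiting distribution for NEC remain open.

## A Completing the Propagation Matrix: Derivation and Proof

### A.1 Derivation

We have $G_{ij}=0$ for $j\notin N_i$, and $G_{ij}=s_j^2\{\mathbb E_p(T_i\mid D_j=1)-\mathbb E_p(T_i\mid D_j=0)\}$. Bessel's inequality gives $\sum_jG_{ij}^2/s_j^2\le1/4$. Each node lies in at most $\Delta$ neighborhoods. These facts and Cauchy–Schwarz give

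$$\sum_j|G_{ij}|\le\frac{\sqrt\Lambda}2,\qquad \sum_i|G_{ij}|\le\Delta s_j^2,\qquad \|GS^{-1}\|_{\rm op}\le\frac{\sqrt\Delta}2,\qquad \kappa\le\frac{\sqrt\Lambda}2.\tag{A.1}$$

The function $\pi_i(1;\cdot)$ is a multilinear polynomial, so it extends to complex arguments.

**Lemma A.1.** *If $x\in\mathbb C^n$ and $\|x\|_\infty\le r$, then*

$$|\pi_i(1;p+S^2x)-\widehat\pi_i(1)-(Gx)_i|\le r^2\Lambda\exp(r^2\Lambda/2).$$

*Proof.* We have $\pi_i(1;p+S^2x)=\mathbb E_p[T_i\prod_{j\in N_i}\{1+x_j(D_j-p_j)\}]$. Expand the product. The terms of degree zero and one give $\widehat\pi_i(1)+(Gx)_i$. The remaining terms are orthogonal, and their squared $L^2$ norms sum to at most $\exp(r^2\Lambda)-1-r^2\Lambda$. Cauchy–Schwarz finishes the proof. □

### A.2 Proof of Proposition 4.1

**The lower bound.** Grothendieck's inequality (see Alon and Naor, 2006) states that, for a real matrix $B$ and vectors of norm at most one,

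$$\sum_{i,j}B_{ij}\langle u_i,v_j\rangle\le2\max_{\|x\|_\infty\le1}\|Bx\|_1 .$$

If $M$ is admissible, replacing $G$ by $G-M$ does not change the objective of (4) on its feasible set. Hence $\kappa\le2\beta(M)$.

**The dual solution.** With unit vectors, (4) has the identity as a strictly feasible Gram matrix. Strong duality therefore gives numbers $a_i,b_j\ge0$ and a matrix $B$ such that

$$B_{ij}=G_{ij}\ \ (j\in N_i),\qquad \begin{pmatrix}\operatorname{diag}a&-B\\-B^\top&\operatorname{diag}b\end{pmatrix}\succeq0,\qquad \sum_ia_i+\sum_jb_j=2n\kappa .$$

In particular,

$$(y^\top Bx)^2\le\Big(\sum_ia_iy_i^2\Big)\Big(\sum_jb_jx_j^2\Big).\tag{A.2}$$

**Trimming.** Let $I=\{i:a_i\le\sqrt\Lambda\}$ and $J=\{j:b_j\le\Delta s_j^2\}$. Obtain $B'$ and $G'$ from $B$ and $G$ by zeroing the entries outside $I\times J$. Then $M^*=G'-B'$ is admissible, and $G-M^*=B'+(G-G')$.

Let $\|x\|_\infty\le1$. By (A.2), $\|B'x\|_1\le n\kappa$. By (A.1),

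$$\|(G-G')x\|_1\le\sum_{i\notin I}\sqrt\Lambda+\sum_{j\notin J}\Delta s_j^2\le\sum_ia_i+\sum_jb_j=2n\kappa .$$

Thus $\beta(M^*)\le3\kappa$.

Inequality (A.2) also gives $\|B'S^{-1}\|_{\rm op}^2\le\Delta\sqrt\Lambda$ and $\|B'x\|_2^2\le2n\kappa\sqrt\Lambda\le n\Lambda$. By (A.1), $\|G'S^{-1}\|_{\rm op}^2\le\Delta/4$ and $\|G'x\|_2^2\le n\Lambda/4$. The triangle inequality gives the two remaining bounds. □

## B The Second-Order Estimator: Derivation and Proof

### B.1 Derivation

Fix a point of $\Theta$. Put $x_j=(e_j-p_j)/s_j^2$ and $\sigma_j^2=e_j(1-e_j)$. As functions of $\operatorname{logit}e_j$, the logarithms of $e_j$, $1-e_j$ and $\sigma_j^2$ are 1-Lipschitz, and $e_j$ has derivative $\sigma_j^2$. Therefore

$$e_j\asymp p_j,\qquad 1-e_j\asymp1-p_j,\qquad \sigma_j\asymp s_j,\qquad |x_j|\le C\varepsilon.\tag{B.1}$$

Fix $t$ and put $H_i=\mathbf 1\{T_i=t\}\{Y_i-\widehat m_i(t)\}$. Then $|H_i|\le1$, and $H_i$ depends only on the treatments in $N_i$.

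Let $\chi_j=(D_j-e_j)/\sigma_j$. For a function $f$ of $D$, let $f[E]$ be its coefficient on the orthonormal basis element $\prod_{j\in E}\chi_j$. Write $\nabla_jf=f|_{D_j=1}-f|_{D_j=0}$. Then

$$\operatorname{Var}f\le\sum_E|E|\,|f[E]|^2=\sum_j\sigma_j^2\,\mathbb E|\nabla_jf|^2.\tag{B.2}$$

### B.2 Proof of Proposition 4.2

Under either hypothesis, $\varepsilon^2\Lambda\le C$.

**The bias.** Abbreviate $\pi=\pi_i(t;e)$ and $\widehat\pi=\widehat\pi_i(t)$. From (5),

$$\pi\,\mathbb EW_i(t)-1=\frac{\pi}{\widehat\pi^2}\big\{\pi-\widehat\pi-(2t-1)(M^*x)_i\big\}-\frac{(\pi-\widehat\pi)^2}{\widehat\pi^2}.$$

By Lemma A.1 and (A.1), the absolute value is at most $C|((G-M^*)x)_i|+C\varepsilon^2\Lambda$. Equation (3) and Proposition 4.1 then bound the bias by $C\delta(\varepsilon\kappa+\varepsilon^2\Lambda)$.

**The variance.** Write $\sum_iW_i(t)H_i$ as

$$\sum_i\{\mathbb EW_i(t)\}H_i-(2t-1)\sum_j\chi_jV_j,\qquad V_j=\frac{\sigma_j}{s_j^2}\sum_i\frac{M^*_{ij}H_i}{\widehat\pi_i(t)^2}.$$

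A nonempty set $E$ is contained in at most $\Delta$ neighborhoods. Applying Cauchy–Schwarz to each coefficient bounds the variance of the first sum by

$$\Delta\sum_i\{\mathbb EW_i(t)\}^2\le C\Delta(n+\|M^*x\|_2^2)\le Cn\Delta .$$

By admissibility, $V_j$ does not depend on $D_j$. Hence

$$\begin{aligned}\mathbb E\Big(\sum_j\chi_jV_j\Big)^2&=\sum_E\Big(\sum_{j\in E}V_j[E\setminus\{j\}]\Big)^2\le\sum_E(|E|+1)\sum_jV_j[E]^2\\&\le C\rho(M^*)\sum_i\sum_E(|E|+1)H_i[E]^2 .\end{aligned}$$

By (B.1) and the identity in (B.2), the last inner sum is at most $C\Lambda$. The whole expression is therefore at most $Cn\Delta\Lambda^2$. Divide by $n^2$ and add the standard deviations for $t=0,1$. □

## C The All-Order Estimator: Derivation and Proof

### C.1 Derivation

The logarithm of $-\log(1-e_j)$ is 1-Lipschitz in $\operatorname{logit}e_j$. Overlap therefore places every $\lambda_i(e)$ in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$ that depends only on $\pi_*$ and $\bar\varepsilon$. The next lemma uses the classical cutoff built from repeated convolutions (Hörmander, 1983, Chapter 1).

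**Lemma C.1.** *For $t\in\{0,1\}$ and $k\ge2$, there is a function $\varphi_t$ supported on $[-Ck,Ck]$ with $\varphi_t(-\omega)=\overline{\varphi_t(\omega)}$ and $|\varphi_t(\omega)|\le C(1+|\omega|)^{-4}$. The function $f_t(\lambda)=\int\varphi_t(\omega)\exp(\mathrm i\omega\lambda)\,d\omega$ is $C$-Lipschitz on $\mathbb R$, and $|f_t-F_t|\le C\exp(-k)$ on $[\lambda_-,\lambda_+]$.*

*Proof.* Put $\eta=\lambda_-/4$. Convolve the indicator of $[\lambda_--\eta,\lambda_++\eta]$ with a fixed smooth density on $[-\eta/2,\eta/2]$ and with $k$ uniform densities on $[-\eta/(2k),\eta/(2k)]$. The result $\psi$ equals one on $[\lambda_-,\lambda_+]$ and vanishes outside $[\lambda_--2\eta,\lambda_++2\eta]$.

Differentiating the smooth factor gives $|\psi^{(l)}|\le C$ for $l\le4$. Differentiating $l$ of the uniform factors gives $|\psi^{(l)}|\le(Ck)^l$ for $l\le k$. Cauchy's estimates give $|F_t^{(l)}|\le C^{l+1}l!$ on the support of $\psi$.

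By Leibniz's rule and integration by parts, the Fourier transform of $\psi F_t$ is bounded both by $C(1+|\omega|)^{-4}$ and by $(C_1k/|\omega|)^k$. Let $\varphi_t$ be its restriction to $|\omega|\le3C_1k$. The discarded part has integral at most $C3^{-k}$. Finally, $|f_t'|\le\int|\omega\varphi_t(\omega)|\,d\omega\le C$. □

The mean value theorem and (B.1) give

$$h_j\asymp\varepsilon s_j^2,\qquad \gamma_j\asymp\varepsilon p_j,\qquad |\widetilde M_{ij}|\le C\varepsilon|M_{ij}|,\qquad \mathbb E\zeta_j^2\le1+\frac{\sigma_j^2}{h_j^2}\le\frac{C}{\varepsilon^2s_j^2}.\tag{C.1}$$

### C.2 Proof of Proposition 4.3

**The bias.** The weight $W_i(t)$ does not use treatments in $N_i$. Hence $\pi_i(t;e)\mathbb E_eW_i(t)=\mathbb E_e[\mathbf 1\{T_i=t\}W_i(t)]$, which is affine in each $e_j$. It follows that

$$\frac1n\sum_i|\pi_i(t;e)\mathbb E_eW_i(t)-1|\tag{C.2}$$

is convex in each $e_j$. It is therefore maximized at a vertex $e_j=\bar e_j+h_jz_j$ with $z\in\{-1,1\}^n$.

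At such a vertex, $\mathbb E\zeta_j=z_j$, so the $j$th factor of (6) has mean exactly $\exp(\mathrm i\omega\widetilde M_{ij}z_j)$. Put $y_j=\gamma_jz_j/p_j$, so that $\|y\|_\infty\le C\varepsilon$. Then

$$\mathbb EW_i(t)=f_t\Big(\bar\lambda_i+\frac{(My)_i}{\widehat\pi_i(0)}\Big),\qquad \frac1{\pi_i(t;e)}=F_t\Big(\bar\lambda_i+\frac{(Gy)_i}{\widehat\pi_i(0)}\Big).$$

Lemma C.1 bounds (C.2) by $C\{\varepsilon\beta(M)+\exp(-k)\}$. Equation (3) now gives the first two terms of the proposition.

**The variance at one frequency.** Fix a point of $\Theta$, an exposure $t$, and a frequency $\omega$. Write $\nu=\nu(M)$ and $\rho=\rho(M)$. Let $q_{ij}(D_j)$ be the $j$th factor in (6), and put

$$Q_i=\exp(\mathrm i\omega\bar\lambda_i)\prod_jq_{ij}(D_j),\qquad f=\sum_iH_iQ_i .$$

By independence and (C.1),

$$\mathbb E|Q_i|^2\le\prod_j(1+C\omega^2M_{ij}^2/s_j^2)\le\exp(C\omega^2\nu).$$

We apply (B.2), writing $\nabla_jf=V_j'+V_j''$ with

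$$V_j'=\sum_{i:\,j\in N_i}Q_i\nabla_jH_i,\qquad V_j''=\sum_{i:\,j\notin N_i}H_i\nabla_jQ_i .$$

Cauchy–Schwarz and (1) give $\sum_j\sigma_j^2\mathbb E|V_j'|^2\le Cn\Delta\exp(C\omega^2\nu)$.

To bound $V_j''$, let $d_j^*=\mathbf 1\{p_j>1/2\}$. Then $\Pr(D_j=d_j^*)\ge c$, and $1\le|\zeta_j|\le C/\varepsilon$ on this event. In particular, $|q_{ij}(d_j^*)|\ge1$. Define the deterministic matrix

$$K_{ij}=\frac{s_j}{h_j}\cdot\frac{\sin(\omega\widetilde M_{ij})}{q_{ij}(d_j^*)} .$$

On $\{D_j=d_j^*\}$, we have $s_jV_j''=\mathrm i\sum_iK_{ij}H_iQ_i$. Since $V_j''$ is independent of $D_j$,

$$\sum_j\sigma_j^2\mathbb E|V_j''|^2\le C\sum_j\mathbb E\Big|\sum_iK_{ij}H_iQ_i\Big|^2\le Cn\|K\|_{\rm op}^2\exp(C\omega^2\nu).$$

For real $a$ and real $\zeta$ with $|\zeta|\ge1$, the bound $|\sin a-a\cos a|\le a^2/2$ gives

$$\Big|\frac{\sin a}{\cos a+\mathrm i\zeta\sin a}-a\Big|\le a^2\Big(\frac12+|\zeta|\Big).$$

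Thus $K=K^{(1)}+K^{(2)}$, where $K^{(1)}_{ij}=\omega\widetilde M_{ij}s_j/h_j$ and, by (C.1), $|K^{(2)}_{ij}|\le C\omega^2M_{ij}^2/s_j^2$.

The matrix $K^{(1)}$ equals $\omega MS^{-1}$ multiplied on both sides by bounded diagonal matrices. The matrix $(M_{ij}^2/s_j^2)$ has row sums at most $\nu$ and column sums at most $\rho$, so its operator norm is at most $\sqrt{\nu\rho}$. Therefore $\|K\|_{\rm op}^2\le C\rho\,\omega^2(1+\omega^2\nu)$. Altogether,

$$\operatorname{Var}(f/n)\le C(1+\omega^2)\exp(C\omega^2\nu)\,(\Delta+\rho)/n .$$

**Integration.** Take square roots and apply Minkowski's integral inequality against $|\varphi_t(\omega)|$. The support and decay bounds of Lemma C.1 give the last term of the proposition. □

## D Optimality: Derivation, Theory and Proof

Subtracting $\widehat m_i(T_i(\mathbf d))$ from $Y_i(\mathbf d)$ shifts $\tau$ by a known constant. We therefore take $\widehat m=0$.

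### D.1 Derivation

Let $u_i,v_j\in\mathbb R^{2n}$ be unit vectors that attain (4), and put $Z_{ij}=\langle u_i,v_j\rangle$. Let $\theta\le1/2$ be a small positive constant, chosen below. The $O(\cdot)$ constants do not depend on $\theta$. Assume for now that $\varepsilon\Lambda\le\theta$.

**The treatments.** Put $w_j=\varepsilon s_j^2$. Draw independently

$$g\sim N(0,I_{2n}),\quad \xi_j\sim N(0,1),\quad B_j\sim\mathrm{Bernoulli}(w_j),\quad D_j'\sim\mathrm{Bernoulli}\Big(\frac{p_j-w_j/2}{1-w_j}\Big).$$

Let $X_j=\langle v_j,g\rangle$. Set $D_j=\mathbf 1\{X_j+\xi_j>0\}$ if $B_j=1$, and $D_j=D_j'$ otherwise. Write $\Phi$ and $\phi$ for the standard normal distribution function and density. Given $g$, the treatments are independent with

$$e_j=p_j+s_j^2x_j,\qquad x_j=\varepsilon\{\Phi(X_j)-1/2\}.$$

The odds ratio of $e_j$ to $p_j$ is $1+x_j/(1-p_jx_j)$. It lies between $1-|x_j|$ and $1/(1-|x_j|)$. Since $|x_j|\le\varepsilon/2$, the logit error is at most $\varepsilon$.

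**A symmetry.** Define

$$U_i=\langle u_i,g\rangle-\sum_jZ_{ij}B_j\xi_j .$$

Condition on $(B_j)_j$. The vectors $U$ and $(X_j+\xi_j)_{j:B_j=1}$ are then jointly centered Gaussian, with cross-covariances $Z_{ij}-Z_{ij}=0$. So $U$ is conditionally symmetric and conditionally independent of $D$. Consequently,

$$(D,U)\overset d=(D,-U).\tag{D.1}$$

**The potential outcomes.** Given $g$, draw independent variables $\eta_j(0),\eta_j(1)$, where $\eta_j(d)$ has the law of $B_j\xi_j$ given $g$ and $D_j=d$. Set

$$Y_i^\pm(\mathbf d)=\pm\,\delta\,\widehat\pi_i(0)\{1-T_i(\mathbf d)\}\sin\Big[\theta\Big\{\langle u_i,g\rangle-\sum_jZ_{ij}\eta_j(d_j)\Big\}\Big].$$

The orthogonality constraints in (4) ensure that $Y_i^\pm$ depends only on treatments in $N_i$. Also, $|Y_i^\pm|\le\delta$. Thus $(e,Y^+)$ and $(e,Y^-)$ define two priors supported on $\Theta$, and their effects satisfy $\tau^-=-\tau^+$.

Draw $D$ from the propensities $e$, independently of $\eta$ given $g$. Then $(g,D,(\eta_j(D_j))_j)$ has the same law as $(g,D,(B_j\xi_j)_j)$ above. By (D.1), the observed data have the same distribution under the two priors. Every estimator of finite risk thus has the same mean under both, which gives

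$$\mathcal R^*\ge|\mathbb E\tau^+|.\tag{D.2}$$

### D.2 Theoretical Result

The entries $Z_{ij}$ can have both signs, so entrywise bounds on the nonlinear part of $\mathbb E\tau^+$ would be too large. The next lemma bounds each term by $\kappa$ itself.

**Lemma D.1.** *For $k\ge1$ and complex random variables $\alpha_i,\alpha_j'$,*

$$\Big|\frac1n\sum_{i,j}G_{ij}Z_{ij}^k\,\mathbb E[\alpha_i\alpha_j']\Big|\le\kappa\max_i\|\alpha_i\|_{L^2}\max_j\|\alpha_j'\|_{L^2}.$$

*Proof.* Rescale so that both maxima equal one. Multiply all $\alpha_i$ by a common phase so that the sum is real and nonnegative. View complex $L^2$ as a real Hilbert space. The vectors $u_i^{\otimes k}\otimes\overline{\alpha_i}$ and $v_j^{\otimes k}\otimes\alpha_j'$ have inner products $Z_{ij}^k\operatorname{Re}\mathbb E[\alpha_i\alpha_j']$, and they are feasible in (4). □

### D.3 Proof of Proposition 4.4

**An exact formula for the prior mean.** Under $Y^+$, we have $\mu_i(1)=0$. Use $-(1-T_i)=\{T_i-\pi_i(1;e)\}-\pi_i(0;e)$ and $\mathbb E\sin(\theta U_i)=0$. This gives

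$$\mathbb E\tau^+=\frac\delta n\sum_i\operatorname{Im}\mathbb E\Gamma_i,\qquad \Gamma_i=\frac{\widehat\pi_i(0)}{\pi_i(0;e)}\,\mathbb E\big[\exp(\mathrm i\theta U_i)\{T_i-\pi_i(1;e)\}\mid g\big].$$

For complex $z$, define

$$r_j(z)=\mathbb E\exp(-\mathrm izB_j\xi_j)=1-w_j+w_j\exp(-z^2/2),$$

$$\Psi_j(z)=\frac{\mathbb E\big[\{\exp(-\mathrm iz\xi_j)-1\}\{\mathbf 1(X_j+\xi_j>0)-e_j\}\mid g\big]}{r_j(z)} .$$

On $|z|\le1$, the numerator has modulus at most $\mathbb E\exp|\xi_j|-1\le2$, and $|r_j|\ge2/3$. So $\Psi_j$ is analytic there, with

$$|\Psi_j|\le3,\qquad\Psi_j(0)=0,\qquad\Psi_j'(0)=-\mathrm i\phi(X_j).$$

By construction, $\mathbb E[\exp(-\mathrm izB_j\xi_j)D_j\mid g]=r_j(z)\{e_j+w_j\Psi_j(z)\}$. The pairs $(B_j\xi_j,D_j)$ are independent given $g$, and $T_i$ is multilinear in $D$. With $\widetilde e^{\,i}_j=e_j+w_j\Psi_j(\theta Z_{ij})$, it follows that

$$\Gamma_i=\exp(\mathrm i\theta\langle u_i,g\rangle)\Big\{\prod_{j\in N_i}r_j(\theta Z_{ij})\Big\}\frac{\widehat\pi_i(0)}{\pi_i(0;e)}\big\{\pi_i(1;\widetilde e^{\,i})-\pi_i(1;e)\big\}.\tag{D.3}$$

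The product over $j$ lies in $[1-\varepsilon\Lambda,1]$.

**A common form.** We claim that

$$\Gamma_i=\varepsilon\,\alpha_i\sum_jG_{ij}\psi_j(\theta Z_{ij})+\mathrm{rem}_i,\qquad \alpha_i=\exp(\mathrm i\theta\langle u_i,g\rangle)\{1+O(\theta)\}.\tag{D.4}$$

Here $\psi_j$ is analytic and bounded by $C$ on $|z|\le1$, with $\psi_j(0)=0$ and $\psi_j'(0)=-\mathrm i\phi(X_j)+O(\theta)$. The remainder is $O(\varepsilon^2\Lambda)$ in general, and it is zero in the spillover model.

For a general exposure mapping, take $\psi_j=\Psi_j$. Applying Lemma A.1 at $e$ and at $\widetilde e^{\,i}$ shows that the last factor of (D.3) is $\varepsilon\sum_jG_{ij}\Psi_j(\theta Z_{ij})+O(\varepsilon^2\Lambda)$. Lemma A.1 and (A.1) also give $\widehat\pi_i(0)/\pi_i(0;e)=1+O(\theta)$ for small $\theta$. This proves (D.4).

In the spillover model, note that $w_j/(1-e_j)=\varepsilon p_j\{1+O(\varepsilon)\}$. For small $\theta$, the function

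$$\psi_j(z)=-\frac1{\varepsilon p_j}\log\Big\{1-\frac{w_j\Psi_j(z)}{1-e_j}\Big\}$$

therefore has the stated properties. The product formula for $\pi_i(0;\cdot)$ gives

$$\frac{\pi_i(1;\widetilde e^{\,i})-\pi_i(1;e)}{\pi_i(0;e)}=1-\exp(-\ell_i),\qquad \ell_i=\varepsilon\sum_jA_{ij}p_j\psi_j(\theta Z_{ij}).$$

By (1), $\ell_i=O(\varepsilon)$, so $1-\exp(-\ell_i)=\ell_i\{1+O(\theta)\}$. Absorbing the last factor into $\alpha_i$ proves (D.4) with no remainder.

**Parts (a) and (b).** Write $\psi_j(z)=\sum_{k\ge1}\psi_{jk}z^k$. Cauchy's estimates give $|\psi_{jk}|\le C$. We also have $\|\alpha_i-1\|_{L^2}\le C\theta$.

In the average of $\mathbb E[\alpha_i\sum_jG_{ij}\psi_j(\theta Z_{ij})]$ over $i$, Lemma D.1 bounds the total contribution of $k\ge2$ by $C\kappa\theta^2$. In the term $k=1$, the same lemma shows that replacing $\alpha_i$ by $1$ and $\psi_{j1}$ by $-\mathrm i\phi(X_j)$ costs at most $C\kappa\theta^2$. Finally, $\mathbb E\phi(X_j)=1/(2\sqrt\pi)$ and $n^{-1}\sum_{i,j}G_{ij}Z_{ij}=\kappa$. Hence

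$$\mathbb E\tau^+=-\varepsilon\delta\kappa\,\theta\Big\{\frac1{2\sqrt\pi}+O(\theta)\Big\}+\frac\delta n\sum_i\operatorname{Im}\mathbb E\,\mathrm{rem}_i .$$

Fix $\theta$ small enough. By (D.2), $\mathcal R^*\ge c\varepsilon\delta\kappa-C\varepsilon^2\delta\Lambda$, and the second term is absent in the spillover model.

The class $\Theta$ grows with $\varepsilon$, so we may run the construction at any smaller value. For (a), the case $\kappa=0$ is trivial; otherwise use $\min\{\varepsilon,\theta/\Lambda,c'\kappa/\Lambda\}$ with $c'$ small. For (b), use $\min\{\varepsilon,\theta/\Lambda\}$, which is at least $c\varepsilon$ by (1).

**Part (c).** Take $e=p$. When $T_i(\mathbf d)=1$, let $J_i(\mathbf d)$ be the treated neighbor of smallest index. Put $a_{ij}=\Pr(J_i=j\mid T_i=1)$, so that $a_{ij}\le p_j/\pi_*\le1/2$.

Draw independent variables $\xi_j,\xi_{ij}$ with density $\cos^2(\pi x/2)$ on $[-1,1]$. The square root of this density is Lipschitz, so a shift by $b$ has squared Hellinger distance at most $Cb^2$. For $0\le h\le\delta/2$, define

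$$Y_i(\mathbf d)=T_i(\mathbf d)\Big[h+\frac18\Big\{\xi_{J_i}+\xi_{iJ_i}-\sum_ja_{ij}(\xi_j+\xi_{ij})\Big\}\Big].$$

Then $|Y_i|\le1$, $\mu_i(1)=h$, and $\mu_i(0)=0$. This prior lies in $\Theta$ and has $\tau=h$.

Fix $D=\mathbf d$ and put $b_i=\sum_ja_{ij}d_j\le1$. The observed outcomes at level $h$ equal those at level $0$ after two shifts: add $8hd_j$ to each $\xi_j$, and add $8hb_i/(1-a_{iJ_i})$ to $\xi_{iJ_i}$ for each exposed $i$. The squared Hellinger distance between the two data distributions is therefore at most

$$Ch^2\,\mathbb E\Big(\sum_jD_j+\sum_ib_i\Big)\le2Ch^2np_{\max}.$$

Choose $h=c\min\{\delta,(np_{\max})^{-1/2}\}$ so that the total variation distance is at most $1/2$. Any estimator then errs by at least $h/2$, with probability at least $1/4$, under one of the two priors. □

### D.4 Proof of Theorem 4.5 and Corollary 4.6

All the lower bounds follow from Proposition 4.4.

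In (i), the hypothesis gives $\varepsilon^2\Lambda\le\min(1,\varepsilon\kappa)$, so Proposition 4.2 gives the upper bound.

In the spillover model with $\varepsilon\le\kappa$, Proposition 4.2 and (1) give $\mathcal R^*\le C(\varepsilon\delta\kappa+\sqrt{\Delta/n})$. The estimator $n^{-1}\sum_i\{\widehat m_i(1)-\widehat m_i(0)\}$ has risk at most $2\delta$. This proves (iii), and it proves (ii) when $\varepsilon\le\kappa$.

If $\varepsilon>\kappa$, Proposition 5.1(a) gives $\varepsilon\kappa\ge c/\Delta$. Overlap forces $\Delta\ge2$. Apply Proposition 4.3 with $M=M^*$ and $k=\lceil\log\Delta\rceil+1$. Since $\nu(M^*)\le\rho(M^*)\le C\Delta$, this proves (ii).

In the corollary, necessity follows from (ii). If $\Delta=o(\log n)$, choose $k\to\infty$ with $k^2\Delta=o(\log n)$. Proposition 4.3 then gives $\mathcal R^*\le C\varepsilon\delta\kappa+o(1)$. If $\Delta\log^2\Delta=o(\log n)$, the sampling term in (ii) is $n^{-1/2+o(1)}$, which is $o(\kappa)$ by Proposition 5.1(a). □

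## E Network Families: Proof

### E.1 Proof of Proposition 5.1

**(a)** For the lower bound, take $v_j$ to be the standard basis vectors and $u_i$ the normalized $i$th row of $G$, or zero if that row vanishes. The upper bound follows from $|\langle u_i,v_j\rangle|\le1$. In the spillover model, (1) gives $\pi_*^2\le\|G_{i\cdot}\|_1\le C$, and each row has at most $\Delta$ nonzero entries.

**(b)** We combine the truncation argument of Haagerup and Musat (2007) with a four-cycle count of the kind used by Harcharras et al. (2001) and Balla et al. (2025).

Let $X$ be supported on $\{(i,j):j\in N_i\}$, with all row and column norms at most one. Cauchy–Schwarz on each $N_i\cap N_l$ gives

$$\{(XX^\top)^2\}_{ii}=\sum_l\langle X_{i\cdot},X_{l\cdot}\rangle^2\le1+q\sum_jX_{ij}^2\sum_lX_{lj}^2\le1+q.$$

Cap the singular values of $X$ at $b=\sqrt{1+q}/2$ to obtain $X_1$, and put $X_2=X-X_1$. Since $(\sigma-b)_+\le\sigma^2/(4b)$, we have $X_2X_2^\top\preceq(XX^\top)^2/(16b^2)$. The rows of $X_2$ therefore have norm at most $1/2$. By symmetry of the neighborhoods, so do its columns.

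Restrict $X_2$ to the original support set and repeat. Summing the capped matrices gives a matrix that agrees with $X$ whenever $j\in N_i$ and has operator norm at most $2b$. Apply this to a rescaling of $G$. Any $B$ that agrees with $G$ whenever $j\in N_i$ satisfies $\kappa\le\|B\|_{\rm op}$, which proves the first claim. In the spillover model, the row and column norms of $G$ are at most $L/\sqrt\Delta$.

**(c)** Assign orthonormal vectors to the cliques, and let $u_i=v_i$ be the vector of the clique that contains $i$. □

### E.2 Proof of Proposition 5.2

The idea of separating edge noise from latent structure also underlies the balancing estimator of Li and Wager (2022). Put

$$B_{ij}=\frac{A_{ij}-P_{ij}}{1-P_{ij}},\qquad M_{ij}=\widehat\pi_i(0)\,p_j\,\frac{(1-A_{ij})P_{ij}}{1-P_{ij}} .$$

Then $M$ is admissible and $(G-M)_{ij}=\widehat\pi_i(0)p_jB_{ij}$.

For sign vectors $x$ and $y$, the quantity $y^\top Bx$ is a sum of independent centered terms indexed by $i<j$. Each term is bounded by $2L$, and the total variance is at most $2Ln\bar d$. Bernstein's inequality gives $\Pr(y^\top Bx>Cn\sqrt{\bar d})\le\exp(-3n)$.

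Take a union bound over the $4^n$ pairs $(x,y)$. With probability at least $1-\exp(-n)$, we obtain $\beta(M)\le C/\sqrt{\bar d}$ for every $p$ with $p_{\max}\le L/\bar d$. Propositions 4.1 and 5.1(a) then give $\kappa\asymp\bar d^{-1/2}$.

We also have $|M_{ij}|/s_j\le CP_{ij}/\sqrt{\bar d}$ and $\|P\|_{\rm op}\le\bar d$. Hence $\nu(M)\le C\bar P$ and $\rho(M)\le C\bar d$, and Proposition 4.3 gives (7).

For the upper bound in (8), take $k=\lceil\log\bar d\rceil+2$ in (7) when $\varepsilon\ge\bar d^{-1/2}$, and use Proposition 4.2 otherwise. Recall also that $\mathcal R^*\le2\delta$. The lower bound follows from Proposition 4.4(b)–(c). □

The analyst does not need to know $P$. It suffices to minimize the convex function

$$M\mapsto\max_{\|u_i\|,\|v_j\|\le1}\frac1n\sum_{i,j}(G-M)_{ij}\langle u_i,v_j\rangle$$

over admissible $M$ with $\nu(M)\le C\bar P$ and $\rho(M)\le C\bar d$. By Grothendieck's inequality, the minimizer has $\beta$ at most twice that of the matrix used in the proof.
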